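# A Short Convergence Proof for a Corrected Discrete-time PI+Reset Economic Dispatch Scheme of an Isolated BESS Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Liu and Chen recently stated that a distributed proportional-integral scheme with resets (PI+R) solves the economic dispatch (ED) problem of an isolated network of battery energy storage systems (BESSs). That theorem is false as printed, so it has no proof at full strength. This article gives exact counterexamples and derives a corrected theorem from one energy identity. The setting is a connected undirected graph, quadratic costs and line losses, and capacity limits within which marginal costs (MCs) increase. Suppose that both loops use the reset rule of the original MC controller, and that in each loop the sum of the two positive gains is below $2/\eta_M$, where $\eta_M$ is the largest Laplacian eigenvalue. Then, for a bounded feedback gain, the mismatch estimates are bounded, and the MCs reach consensus if that gain vanishes. Suppose further that the estimator's integrators are placed on the links, its initial sum is correct, the problem is feasible, and the feedback gain vanishes without being summable. Then the MCs converge, the estimates tend to zero, and the outputs converge to the optimal dispatch. The bound $2/\eta_M$ is sharp.

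**Keywords:** Battery energy storage system, economic dispatch, distributed consensus, reset control, input-to-state stability.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\alpha_i,\beta_i,Z_i$ | cost coefficients and line loss ratio of BESS $i$ |
| $P_i,P_{D,i}$ | output and load |
| $P_{m,i},P_{M,i}$ | lower and upper output limits |
| $\lambda_i^k,\ \Delta P_i^k$ | MC variable and local mismatch at step $k$ |
| $y_i^k$ | estimate of the average mismatch ($\Delta\hat P_{a,i}^k$ in [1]) |
| $L,\ B$ | Laplacian and incidence matrices |
| $\xi,\ \nu$ | control error and its reset integral |
| $h_1,h_2;\ z_1,z_2;\ \sigma^k$ | MC gains; estimator gains; feedback gain |
| $C$ | a positive constant, independent of time, that may change between occurrences |

## 1. Introduction

An isolated BESS network must cover its load and line losses from its own units, preferably at least cost. A common distributed method couples two loops. One equalizes the MCs, and the other estimates the average power mismatch, which is fed back to the first. The work closest to this article falls into two groups.

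*1) Continuous-time schemes.* An integrator that is emptied when its input crosses zero is due to Clegg [2]. Meng, Xie and Soh [3] used it to synchronize multi-agent systems. Zhang, Liu and Chen [4] applied it to isolated BESSs. They observed that resets by individual agents damage the supply-demand balance, and they restored the balance by a centralized reset.

*2) Discrete-time schemes.* Chen and Li [5] treated line losses and capacity limits with two proportional loops. Zhang, Liu and Chen [1] made both loops PI+R, and [6] extends this design to a switching utility grid. The main result of [1] is its Theorem 2 (MC consensus and bounded estimates). It is completed by Theorems 3 and 4 and Proposition 1 there (convergence and balance).

The argument in [1] bounds powers of the reset-free system matrix $\Phi(L)$ by powers of a number below 1, although $\Phi(L)$ has the eigenvalue 1. It also needs the integrator states to sum to zero, which individual resets do not preserve. We know of no valid earlier proof, and Section 4 shows that the statements themselves fail. The contributions are as follows.

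1. One identity proves input-to-state stability of a PI+R loop under a sharp gain condition (Lemma 1). It needs no characteristic polynomial, no matrix powers and no induction over reset instants.
2. After two corrections, the conclusions of [1, Theorem 2] follow (Theorem 1). After a third, which keeps the scheme distributed, convergence to the optimal dispatch follows (Theorem 2).
3. Each correction is motivated by an exact counterexample with at most three agents.

Several ideas are borrowed. Lyapunov functions for discrete-time input-to-state stability are standard [7], as is placing controllers on links [8]. The treatment of the mean MC follows the usual diminishing-step reasoning, familiar in ED from [9]. We have not found identity (11) or the sharp condition in the literature.

Section 2 sets up the problem. Section 3 states and proves the corrected results, Section 4 gives the counterexamples, and Section 5 concludes.

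## 2. Preliminaries

### 2.1. The Optimal ED for a BESS Network

The problem is

$$
\min\sum_{i=1}^n(\beta_iP_i^2+\alpha_iP_i)\quad\text{s.t.}\quad\sum_{i=1}^n(P_{D,i}+Z_iP_i^2-P_i)=0,\quad P_{m,i}\le P_i\le P_{M,i}.\tag{1}
$$

**Assumption 1:** For every $i$, $\beta_i>0$, $\alpha_i\ge0$, $Z_i\ge0$, $P_{m,i}\le P_{M,i}$ and $2Z_iP_{M,i}<1$.

The last inequality, implicit in [1], makes the MC

$$m_i(P)=\frac{2\beta_iP+\alpha_i}{1-2Z_iP}$$

well defined on the capacity interval, where its derivative is then positive. Let $P_i(\cdot)$ be the inverse of $m_i$, extended to $\mathbb R$ by the constants $P_{m,i}$ and $P_{M,i}$. This is the output rule [1, (2)] on its meaningful branch $\beta_i+Z_i\lambda>0$. Put

$$g_i(t)=P_{D,i}+Z_iP_i(t)^2-P_i(t),\qquad g=\frac1n\sum_i g_i .$$

There are $\ell,R>0$ such that every $g_i$ is nonincreasing, $\ell$-Lipschitz, and constant on $(-\infty,-R]$ and on $[R,\infty)$.

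If (1) is feasible, then $g(-R)\ge0\ge g(R)$, so $\Lambda=g^{-1}(0)$ is a nonempty closed interval. The function $\beta_iP^2+\alpha_iP+t(Z_iP^2-P)$ has derivative $(1-2Z_iP)(m_i(P)-t)$. Its unique minimizer on the capacity interval is therefore $P_i(t)$. Summing over $i$ shows that (1) has a unique solution $P^*$, and that

$$P_i(t)=P_i^*\quad\text{for all }t\in\Lambda .$$

### 2.2. Control Objectives

Agent $i$ outputs $P_i^k=P_i(\lambda_i^k)$ and measures $\Delta P_i^k=g_i(\lambda_i^k)$, which includes its line loss. The objectives are

- MC consensus: $\lambda_i^k-\lambda_j^k\to0$ for all $i,j$;
- supply-demand balance: $\mathbf 1^T\Delta P^k\to0$.

### 2.3. Graph Theory

**Assumption 2:** The communication graph is undirected and connected, with $n\ge2$ vertices.

Orient the links arbitrarily, and let $B$ be the vertex-by-link incidence matrix. Then $L=BB^T$, and $L$ and $B^TB$ have the same largest eigenvalue $\eta_M$. With $J=\mathbf 1\mathbf 1^T/n$, the seminorms $\|Lx\|$, $\|B^Tx\|$ and $\|(I-J)x\|$ are equivalent.

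## 3. The Corrected PI+Reset Scheme and Its Convergence

### 3.1. The Distributed Scheme

The *reset integral* of a vector sequence $\xi^k$ is defined, as in [1, (3b)], by $\nu^0=\xi^0$ and

$$
\nu_i^k=\begin{cases}\nu_i^{k-1}+\xi_i^k,&\xi_i^{k-1}\xi_i^k>0,\\ \xi_i^k,&\text{otherwise.}\end{cases}\tag{2}
$$

Thus $\operatorname{sgn}\nu_i^k=\operatorname{sgn}\xi_i^k$ and $|\nu_i^k|\ge|\xi_i^k|$. Let $\nu_\lambda$ and $\nu_P$ be the reset integrals of $\xi_\lambda$ and $\xi_P$. The scheme is

$$
\lambda^{k+1}=\lambda^k-h_1\xi_\lambda^k-h_2\nu_\lambda^k+\sigma^ky^k,\qquad\xi_\lambda^k=L\lambda^k,\tag{3a}
$$

$$
y^{k+1}=y^k-N(z_1\xi_P^k+z_2\nu_P^k)+\Delta P^{k+1}-\Delta P^k,\qquad\xi_P^k=My^k.\tag{3b}
$$

The *node estimator* has $(M,N)=(L,I)$. The *link estimator* has $(M,N)=(B^T,B)$. In the latter, agent $i$ keeps a reset integral of $y_i-y_j$ for each neighbor $j$. The two ends of a link hold opposite values, so no extra communication is needed.

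The scheme printed in [1, (3)] is (3) with the node estimator, except that its estimator uses the delayed rule

$$
\nu_{P,i}^k=\begin{cases}\nu_{P,i}^{k-1}+\xi_{P,i}^{k-1},&\xi_{P,i}^{k-1}\xi_{P,i}^k>0,\\ \xi_{P,i}^{k-1},&\text{otherwise,}\end{cases}\tag{4}
$$

which we start at $\nu_P^0=0$. The premise of [1, Theorem 2] is

$$
\frac{2(h_1+h_2)}{h_1^2}\ge\eta_M,\qquad\frac{4h_2}{h_1^2}>\eta_m,\qquad\text{and likewise for }(z_1,z_2).\tag{5}
$$

The symbol $\eta_m$ is not defined there. We read it as the smallest positive eigenvalue of $L$; our examples then also satisfy (5) with $\eta_m=0$.

The three corrections are the following.

- **(C1)** Replace (5) by
$$h_1,h_2,z_1,z_2>0,\qquad(h_1+h_2)\eta_M<2,\qquad(z_1+z_2)\eta_M<2.\tag{6}$$
- **(C2)** Use (2) rather than (4) in the estimator, as (3) does.
- **(C3)** Use the link estimator. This is needed only for Theorem 2.

### 3.2. Analysis of the Reset Loop

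**Lemma 1:** Let $G\ne0$ be symmetric and positive semidefinite, with largest eigenvalue $\eta$. Let $h_1,h_2>0$ and $(h_1+h_2)\eta<2$. Suppose that $\xi^k,r^k\in\operatorname{range}G$ satisfy

$$
\xi^{k+1}=\xi^k-G(h_1\xi^k+h_2\nu^k)+r^k,\tag{7}
$$

where $\nu$ is the reset integral of $\xi$. Then there are numbers $V^k$, and constants $C$ and $\rho\in(0,1)$ depending only on $G,h_1,h_2$, such that

$$
C^{-1}\|\nu^k\|\le V^k\le C\|\nu^k\|,\qquad V^{k+1}\le\rho V^k+C\|r^k\|.\tag{8}
$$

**Proof:** Drop the index $k$ and mark step $k+1$ by $+$.

Only finitely many sign patterns occur in $\operatorname{range}G$. For each of them, fix $x$ such that $Gx$ has that pattern and its nonzero entries have modulus at least 1. Since $\nu$ has the pattern of $\xi\in\operatorname{range}G$, the corresponding $x$ gives

$$
\|\nu\|\le\nu^TGx\le C\|G\nu\|.\tag{9}
$$

Put $a=h_1+h_2$, $w=\nu-\xi$ and $s=\xi+\xi^+$. With $G^\dagger$ the pseudoinverse of $G$, define

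$$Q=\xi^T(2G^\dagger-aI)\xi,\qquad W=Q+h_2\|w\|^2 .$$

We have $Q\ge(2/\eta-a)\|\xi\|^2$ and $|\nu_i|=|\xi_i|+|w_i|$. Hence $V=\sqrt W$ satisfies the first part of (8). Equation (7) reads

$$
s=2\xi-G(a\xi+h_2w)+r.\tag{10}
$$

Since $s\in\operatorname{range}G$,

$$Q^+-Q=s^T(2G^\dagger-aI)(\xi^+-\xi)=2s^TG^\dagger r-a\|s\|^2-2h_2s^Tw .$$

Completing the square gives the identity

$$
W^+-W=2s^TG^\dagger r-D,\qquad D=h_1\|s\|^2+h_2\big(\|s+w\|^2-\|w^+\|^2\big).\tag{11}
$$

Consider the contribution of coordinate $i$ to $D$.

- If $i$ is reset, then $w_i^+=0$. The contribution is $h_1s_i^2+h_2(s_i+w_i)^2\ge(s_i^2+w_i^2)/C$.
- Otherwise $w_i^+=\nu_i$, and $\xi_i,\nu_i,\xi_i^+$ have the same sign. As $s_i+w_i=\nu_i+\xi_i^+$, the contribution is at least $h_1s_i^2\ge h_1\xi_i^2$.

Therefore $D\ge0$, $\|s\|\le C\sqrt D$ and $\xi^Tw\le C\sqrt{DW}$.

Let $E=\sqrt D+\|r\|$. Multiplying (10) by $\xi^TG^\dagger$ yields

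$$Q=\xi^TG^\dagger(s-r)+h_2\xi^Tw\le CE\sqrt W .$$

Equation (10) also gives $h_2G\nu=(2I-h_1G)\xi-s+r$. By (9),

$$W\le C\|G\nu\|^2\le C(Q+E^2)\le C(E\sqrt W+E^2).$$

Hence $W\le C_0(D+\|r\|^2)$ for some constant $C_0\ge1$. Finally, $2s^TG^\dagger r\le D/2+C\|r\|^2$, so (11) gives

$$W^+\le\Big(1-\frac1{2C_0}\Big)W+C\|r\|^2 .$$

Taking square roots proves (8). ∎

Iterating (8) shows that $\limsup V^k\le C\limsup\|r^k\|$, and that for all $p\le q$,

$$
\sum_{k=p}^qV^k\le C\Big(V^p+\sum_{k=p}^{q-1}\|r^k\|\Big).\tag{12}
$$

### 3.3. The Effectiveness of the Scheme

Under (6), Lemma 1 applies to (3a) with $G=L$ and $r^k=\sigma^kLy^k$. It applies to (3b) with $G=MN$ and $r^k=M(\Delta P^{k+1}-\Delta P^k)$. The resulting sequences $V_\lambda$ and $V_P$ satisfy

$$
V_P^{k+1}\le\rho V_P^k+C\|\Delta P^{k+1}-\Delta P^k\|,\qquad V_\lambda^{k+1}\le\rho V_\lambda^k+C\sigma^kV_P^k.\tag{13}
$$

Write $d^k=h_1\xi_\lambda^k+h_2\nu_\lambda^k$. Then $\|d^k\|+\|(I-J)\lambda^k\|\le CV_\lambda^k$ and $\|(I-J)y^k\|\le CV_P^k$.

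**Theorem 1:** Let Assumptions 1 and 2 and condition (6) hold, and let $\sigma^k>0$ be bounded. For scheme (3) with either estimator and any $\lambda^0,y^0$:

1. $\limsup_k|\lambda_i^k-\lambda_j^k|\le C\limsup_k\sigma^k$ for all $i,j$. Thus a static gain gives bounded consensus errors, and a vanishing gain gives consensus.
2. The estimates $y^k$ are bounded.
3. If $\sigma^k\to0$, then $\lambda^{k+1}-\lambda^k$, $V_\lambda^k$ and $V_P^k$ tend to 0.

**Proof:** Since $\Delta P^k$ is bounded, (13) shows that $V_P$ and $V_\lambda$ are bounded and that $\limsup V_\lambda^k\le C\limsup\sigma^k$. This proves item 1.

For the link estimator, $\mathbf 1^TB=0$ makes $\mathbf 1^T(y^k-\Delta P^k)$ constant. As $(I-J)y^k$ is bounded, item 2 follows.

For the node estimator, we show that a large $y$ drives the units into saturation before $y$ can drift far. By (12) and (13), there are constants $K,C$ such that for all $p\le q$,

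$$
\sum_{k=p}^q\|d^k\|\le K\Big(1+\sum_{k=p}^q\sigma^k\Big),\qquad\|y^{q+1}-y^p\|\le C\Big(1+\sum_{k=p}^q\|\Delta P^{k+1}-\Delta P^k\|\Big).\tag{14}
$$

Take a time interval on which $\min_iy_i^k\ge K+1$, and fix $i$. Call a step $k$ of this interval a *rise* if $\Delta P_i^{k+1}>\Delta P_i^k$. At a rise, $\lambda_i^k>-R$ and $\lambda_i^{k+1}<R$, and the rise has size at most $\ell|d_i^k|$. If there are rises, let $p$ and $q$ be the first and last, and put $S=\sum_{k=p}^q\sigma^k$. Then

$$2R>\lambda_i^{q+1}-\lambda_i^p\ge(K+1)S-K(1+S)=S-K .$$

So the rises total at most $\ell K(1+2R+K)$. Since $\Delta P_i$ is bounded, its total variation on the interval is bounded independently of the interval. By (14), so is the change of $y$.

Single steps of $y$ are also bounded, so $\min_iy_i^k$ is bounded above. Symmetrically, $\max_iy_i^k$ is bounded below. As $(I-J)y^k$ is bounded, item 2 follows.

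If $\sigma^k\to0$, then $V_\lambda^k\to0$ and $\lambda^{k+1}-\lambda^k=\sigma^ky^k-d^k\to0$. Hence $\Delta P^{k+1}-\Delta P^k\to0$, and (13) gives $V_P^k\to0$. ∎

**Remark 1:** These are the conclusions of [1, Theorem 2], in the sense used in its proof. There, "asymptotically stable" is inferred from $\lambda^{k+1}-\lambda^k\to0$. Actual convergence of $\lambda^k$ can fail for the node estimator (Case 3). The next theorem establishes it for the link estimator.

**Theorem 2:** Let Assumptions 1 and 2 and condition (6) hold, and let (1) be feasible. Use (3) with the link estimator and $\mathbf 1^Ty^0=\mathbf 1^T\Delta P^0$, for instance $y^0=\Delta P^0$. If $\sigma^k>0$, $\sigma^k\to0$ and $\sum_k\sigma^k=\infty$, then for some $\lambda^*\in\Lambda$,

$$\lambda^k\to\lambda^*\mathbf 1,\qquad y^k\to0,\qquad\mathbf 1^T\Delta P^k\to0,\qquad P^k\to P^* .$$

**Proof:** Let $t^k=\mathbf 1^T\lambda^k/n$ and $\theta^k=\operatorname{dist}(t^k,\Lambda)$. Since $\mathbf 1^Ty^k=\mathbf 1^T\Delta P^k$ for all $k$, averaging (3a) gives

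$$|t^{k+1}-t^k-\sigma^kg(t^k)|\le C_1V_\lambda^k$$

for a constant $C_1$. The step $\sigma^kg(t^k)$ points toward $\Lambda$. Once $\sigma^k\ell\le1$, its length is at most $\theta^k$, and so

$$\theta^{k+1}\le\theta^k-\sigma^k|g(t^k)|+C_1V_\lambda^k .$$

Put $U^k=\theta^k+C_1V_\lambda^k/(1-\rho)$. By (13), for large $k$,

$$
U^{k+1}\le U^k-\sigma^k\big(|g(t^k)|-CV_P^k\big).\tag{15}
$$

Fix $\varepsilon>0$, and choose $c>0$ such that $|g|\ge2c$ at distance at least $\varepsilon/2$ from $\Lambda$. Since $V_\lambda^k,V_P^k\to0$, inequality (15) shows that for large $k$:

- if $U^k\ge\varepsilon$, then $U^{k+1}\le U^k-c\sigma^k$;
- if $U^k<\varepsilon$, then $U^{k+1}<2\varepsilon$.

As $\sum\sigma^k=\infty$, eventually $U^k<2\varepsilon$. Hence $\theta^k\to0$. With consensus, this gives $P^k\to P^*$ and $\mathbf 1^Ty^k=\mathbf 1^T\Delta P^k\to0$. Since $V_P^k\to0$, also $y^k\to0$.

It remains to show that $t^k$ converges, which is clear when $\Lambda$ is a point. If the distance from $t^k$ to the endpoints of $\Lambda$ tends to 0, then $t^k$ converges to one of them, because its steps vanish. Otherwise, for some $\varepsilon>0$, we have $[t^p-\varepsilon,t^p+\varepsilon]\subset\Lambda$ for infinitely many $p$.

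Suppose that $\lambda^k\in\Lambda^n$ for $p\le k\le q$. On these steps $\Delta P^k$ is constant with zero sum, so $\|y^k\|\le CV_P^k$. Applying (12) to both loops gives

$$\sum_{k=p}^q\|\lambda^{k+1}-\lambda^k\|\le C(V_\lambda^p+V_P^p).$$

Choose such a $p$ so large that this bound and $\|(I-J)\lambda^p\|$ are both below $\varepsilon/2$. By induction on $q$, the sequence $\lambda^k$ never leaves $\Lambda^n$. Its path then has finite length, so it converges. ∎

### 3.4. Further Discussion

**Remark 2 (sharpness):** Neither strict upper bound in (6) can be relaxed. Start (7) on a top eigenvector of $G$, with $r=0$ and $(h_1+h_2)\eta\ge2$. Every step is then a reset, and

$$\xi^k=\big(1-(h_1+h_2)\eta\big)^k\xi^0\not\to0 .$$

Both loops realize this trajectory when $P_{m,i}=P_{M,i}$ for all $i$. For the MC loop, take $y^0=\Delta P^0=0$ and let $\lambda^0$ be a top eigenvector of $L$. For the estimator, let $y^0=\Delta P^0$ be such an eigenvector. Both problems are feasible.

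**Remark 3 (the second scheme):** The second scheme of [1] uses the error $L\lambda^k+\sigma^ky^k$, and its convergence claim [1, Theorem 6] also fails as printed. Take identical agents with identical initial states and $y^0=\Delta P^0>0$. The error stays positive, so the MCs decrease and $y^k=\Delta P^k$ never decreases. The opposite sign is used in [6]. That variant is not analyzed here.

## 4. Some Counterexamples

In the three cases below, Assumptions 1 and 2 and premise (5) hold. Also $Z_i=P_{m,i}=0$, $y^0=\Delta P^0$, and the load lies strictly within the total capacity.

| Case | Corrections in force | Outcome | Claim of [1] that fails |
|---|---|---|---|
| 1 | none, or (C2), or (C2) and (C3) | the MCs separate exponentially | Theorem 2, consensus |
| 2 | (C1) | the estimates are unbounded | Theorem 2, boundedness |
| 3 | (C1) and (C2) | the MCs diverge and a surplus persists | Theorems 3 and 4, Proposition 1 |

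### 4.1. Case 1: The Printed Gain Condition

Take two linked agents with $\alpha_i=1$, $\beta_i=\frac12$, $P_{M,i}=2$ and $P_{D,i}=1$. Let

$$(h_1,h_2)=(\tfrac34,\tfrac12),\qquad(z_1,z_2)=(\tfrac12,\tfrac14),\qquad\lambda^0=(3,1),$$

and let $\sigma^k>0$ be arbitrary. By symmetry, we may write

$$\lambda^k=(2,2)+(-1)^kX^k(1,-1),\qquad y^k=(-1)^kY^k(-1,1),\qquad X^0=Y^0=1 .$$

While $X^k\ge1$ and $Y^k>0$, the two units sit at opposite limits and every step is a reset. The printed scheme then gives

$$X^{k+1}=\tfrac32X^k+\sigma^kY^k,\qquad Y^{k+1}=2-\tfrac12Y^{k-1},\qquad Y^{-1}:=0 .$$

By induction, $Y^k\in[1,2]$ and $X^k\ge(3/2)^k$. Under (C2), with either estimator, the second recursion becomes $Y^{k+1}=2+\frac12Y^k$, and again $X^k\ge(3/2)^k$.

Here the eigenvalues of $\Phi(L)$ on the disagreement mode have modulus $1/\sqrt2$ in both loops. Correcting the eigenvalue calculation of [1] would therefore not save the theorem.

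The compact form [1, (4b)] uses the delayed rule (4) in the MC loop as well, and that reading fails too. On the same graph, fix each output at its load, so that $y\equiv0$. Take $(h_1,h_2)=(\frac12,1)$, which satisfies (5), and $\nu_\lambda^0=0$. Then $\lambda_1^k-\lambda_2^k$ runs through $1,0,-2,0,4,0,\dots$

### 4.2. Case 2: The Delayed Integrator

Take the path on three vertices. Its eigenvectors $u=(1,0,-1)$ and $v=(1,-2,1)$ have eigenvalues 1 and 3. For any $0<\varepsilon\le\frac15$, let

$$h_1=z_1=2\varepsilon,\qquad h_2=z_2=3\varepsilon^2,\qquad\sigma^k=\frac1{k+1}.$$

Both (5) and (6) hold. We first prescribe the outputs, and then choose costs that produce them. For a large constant $c$, set $P_D=(c+4)\mathbf 1-2u$ and

$$P^0=0,\qquad P^1=4\cdot\mathbf 1-(3-4\varepsilon)u,$$

$$P^k=P_M:=P^1+c\mathbf 1+(1-2\varepsilon+6\varepsilon^2)u+(0,\varepsilon,0)\quad(k\ge2).$$

The total capacity exceeds the load by $\varepsilon$. The node estimator with rule (4) gives

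$$y^1=c\mathbf 1+u,\qquad\nu_P^1=-2u,\qquad y^2=(0,-\varepsilon,0),\qquad\nu_P^2=(-1,0,-1).$$

Put $\mu=1-3\varepsilon$. By induction, no further reset occurs, and for $k\ge2$,

$$\xi_P^k=\varepsilon\mu^{k-2}v,\qquad\nu_P^k=-\tfrac13\mu^{k-2}v-\tfrac23\mathbf 1,\qquad y^{k+1}-y^k=\varepsilon^2(2\cdot\mathbf 1-\mu^{k-2}v).$$

Thus $y^k=2\varepsilon^2k\,\mathbf 1+O(1)$ is unbounded.

Now drive (3a) by this sequence, starting from $\lambda^0=0$, so that $\lambda^1=P_D$. The sequence $Ly^k$ is summable and independent of $c$. By (12), so is $d^k$. For $k\ge2$, the vectors $y^k$ are independent of $c$ and eventually positive. Hence

$$\lambda_i^k-\lambda_i^1\ge c/2-C\qquad(k\ge2),$$

with $C$ independent of $c$. Fix $c\ge2$ so that the right side is at least 1, and choose

$$\beta_i=\frac1{2P_{M,i}},\qquad\alpha_i=\lambda_i^1-\frac{P_i^1}{P_{M,i}}>0 .$$

Then $P_i(\lambda_i^k)=P_i^k$ for every $k$, so this is a trajectory of the printed scheme. Rule (4) therefore fails for some arbitrarily small gains that satisfy both (5) and (6).

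### 4.3. Case 3: Resets at the Nodes

This is an exact discrete-time instance of the loss of balance observed in [4]. Take the triangle, scheme (3) with the node estimator, and all four gains equal to $\frac16$. Both (5) and (6) hold. Let

$$\sigma^k=\frac6{k+1},\qquad\alpha_i=1,\qquad\beta_i=\frac1{100},\qquad P_D=(12,36,24),\qquad P_M=(37,25,13).$$

A unit outputs 0 at $\lambda_i=1$ and is at its upper limit for $\lambda_i\ge2$. With $w=\nu-\xi$, the scheme becomes

$$\lambda^{k+1}=J\lambda^k-\tfrac16w_\lambda^k+\sigma^ky^k,\qquad y^{k+1}=Jy^k-\tfrac16w_P^k-(P^{k+1}-P^k).$$

Starting from $\lambda^0=\mathbf 1$, the trajectory is as follows.

| $k$ | $y^k$ | $w_P^k$ | $\lambda^k$ | $w_\lambda^k$ |
|---|---|---|---|---|
| 0 | $(12,36,24)$ | $0$ | $(1,1,1)$ | $0$ |
| 1 | $(-13,-1,11)$ | $(-36,0,0)$ | $(73,217,145)$ | $0$ |
| 2 | $(5,-1,-1)$ | $0$ | $(106,142,178)$ | $(-216,0,0)$ |
| 3 | $(1,1,1)$ | $0$ | $(188,140,140)$ | $0$ |
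| 4 | $(1,1,1)$ | $0$ | $157.5\cdot\mathbf 1$ | $0$ |

From then on, $y^k=\mathbf 1$ and $\lambda^{k+1}=\lambda^k+\sigma^k\mathbf 1$, so the MCs tend to infinity. The total output stays at 75 against a load of 72, while every agent estimates a shortage.

## 5. Conclusions

The main theorem of [1] does not hold as printed. Under Assumptions 1 and 2, its consensus and boundedness conclusions hold once the gains satisfy (6) and both loops use the reset rule (2). With the link estimator and the remaining hypotheses of Theorem 2, the scheme converges to the optimal dispatch. The resets are handled entirely by Lemma 1, whose gain condition is sharp.

Two questions are not settled here: for which gains the delayed rule (4) keeps the estimates bounded, and whether the second scheme of [1] converges after its sign is corrected.

## References

[1] Y. Zhang, Z. Liu, and Z. Chen, "Design of economic dispatch schemes of an isolated BESS network based on distributed discrete-time PI+Rest consensus," arXiv:2609.19804, 2026.

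[2] J. C. Clegg, "A nonlinear integrator for servomechanisms," *Transactions of the AIEE, Part II*, vol. 77, pp. 41–42, 1958.

[3] X. Meng, L. Xie, and Y. C. Soh, "Reset control for synchronization of multi-agent systems," *Automatica*, vol. 104, pp. 189–195, 2019.

[4] Y. Zhang, Z. Liu, and Z. Chen, "A PI+R control scheme based on multi-agent systems for economic dispatch in isolated BESSs," arXiv:2607.15572, 2026.

[5] W. Chen and T. Li, "Distributed economic dispatch for energy internet based on multiagent consensus control," *IEEE Transactions on Automatic Control*, vol. 66, pp. 137–152, 2021.

[6] Y. Zhang, Z. Liu, Y. Chen, D. Qi, and Z. Chen, "Distributed economic dispatch scheme of a BESS network with a switching utility grid in energy internet paradigm via reset consensus method," arXiv:2610.15647, 2026.

[7] Z.-P. Jiang and Y. Wang, "Input-to-state stability for discrete-time nonlinear systems," *Automatica*, vol. 37, pp. 857–869, 2001.

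[8] M. Arcak, "Passivity as a design tool for group coordination," *IEEE Transactions on Automatic Control*, vol. 52, pp. 1380–1390, 2007.

[9] S. Kar and G. Hug, "Distributed robust economic dispatch in power systems: A consensus + innovations approach," *IEEE Power and Energy Society General Meeting*, 2012.
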